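# The Exact Sample Exponent of Fixed Kernels for the Inverse Dynamics of Serial Revolute Manipulators with Joint Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structured kernels place the inverse dynamics of every serial arm with $N$ revolute joints in one space of dimension $O(N^25^N)$. We determine how far any fixed kernel can improve on this count when the joint angles are sampled independently from a common law with at least five support points. For arms of unit size and a small constant error, the best kernel needs $\exp(Ns_*+o(N))$ samples in the worst case, where $s_*$ is the largest von Neumann entropy of four small moment matrices. An explicit kernel attains this exponent, costs $O(N)$ operations, and does not depend on the law. Kernels that treat the joints symmetrically, as the original structured kernels do, have their own optimal exponent, a Holevo capacity. Under uniform sampling it is strictly larger for every joint range short of a full turn.**

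***Index Terms*—Inverse Dynamics, Kolmogorov Width, Reproducing Kernel Hilbert Space, Sample Complexity.**

## I. Introduction

When the kinematics of a manipulator is known, identifying its inverse dynamics is a linear regression with $O(N)$ unknowns [2]. Cheng *et al.* [1] showed that linear regression remains possible without kinematic information. They constructed a reproducing kernel Hilbert space (RKHS) of dimension $O(N^25^N)$ that contains the joint torques of all serial revolute arms. Later work placed the kernel on the Lagrangian [3], refined the polynomial features [4], and combined the two ideas [5]. These papers prove containment and demonstrate data efficiency experimentally. They do not determine how many samples the best kernel needs.

Counting features cannot settle this question. Joint limits leave the features linearly independent, but make them strongly correlated. Moreover, the worst arm may be very different from a typical one.

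We find the exact exponential growth rate of the worst-case sample size, for fixed kernels and independent, identically distributed joint angles. With uniform angles, its base is $5$ for full rotation, about $3.22$ for $\pm90^\circ$, and $2$ for $\pm45^\circ$. Arms with randomly oriented axes are the hardest for wide ranges. Planar arms on a turntable, with unknown joint senses, are the hardest for narrow ranges. For every range short of a full turn, the kernels of [1] need exponentially more samples than the kernel constructed here.

Several tools are borrowed. Lower bounds through the dimension of the span of the kernel sections are standard [6], [7]. Entropy is known to govern the *average-case* approximation of tensor-product random fields [8], which is also the mechanism of Schumacher compression [9]. The capacity that we encounter is that of a pure-state quantum channel [10], and lower bounds from the symmetry of a learner appear in [13]. Our main step is a matching upper bound for *every* arm. It treats the chain as a sequentially generated state [11] and applies a martingale correction in the manner of [12].

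Section II gives the optimal kernel and its exponent. Section III treats symmetric kernels, and Section IV compares the two exponents. Sections V and VI discuss the scope and conclude. The two longer proofs are in the appendices.

## II. Optimal Structured Kernel under Joint Limits

Fix a probability measure $\nu$ on the circle whose support has at least five points. The state $x=(q,\dot q,\ddot q)$ has law $\rho$, under which all $3N$ coordinates are independent, each angle has law $\nu$, and each velocity and acceleration is uniform on $[-1,1]$. Unmarked norms and distances of functions are those of $L^2(\rho)$. The constants $c,C>0$ depend only on $\nu$ and may change from line to line.

### A. Robots and Kernel Learners

Let $Z(t)$ be the rotation by $t$ about $z=e_3$. A serial revolute arm is described by rotations $A_l\in SO(3)$ and offsets $b_l\in\mathbb R^3$. The material point $b$ of link $k$ has position

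$$P(q)=\sum_{l<k}R_lb_l+R_kb,\qquad R_l=A_1Z(q_1)\cdots A_lZ(q_l).$$

The arm has *unit size* if its total mass is at most one, gravity satisfies $|g|\le1$, and $\sum_{l<k}|b_l|+|b|\le1$ for every material point. With $\mu$ the mass distribution, its inverse dynamics $f=(f_1,\dots,f_N)$ is

$$f_n(x)=\int\partial_nP\cdot\Big(\sum_j\partial_jP\,\ddot q_j+\sum_{i,j}\partial_i\partial_jP\,\dot q_i\dot q_j-g\Big)d\mu. \tag{1}$$

Thus $f_n$ is a combination of the $B=1+N+N^2$ monomials $1,\ddot q_j,\dot q_i\dot q_j$. We call their coefficients the *torque coefficients*. They are functions of $q$ bounded by one.

A learner receives $m$ independent states $x_t\sim\rho$ and noisy values $y_t$ of $f(x_t)$. The noise vectors are i.i.d., independent of the states, centered, and of variance at most one in each coordinate. Zero noise is allowed.

**Definition 1.** A *kernel learner* returns $\hat f=\sum_{t\le m}K(\cdot,x_t)c_t$. The $N\times N$ matrix-valued kernel $K$ has square-integrable sections and is fixed in advance, possibly using $N,m,\nu$. The vectors $c_t$ may depend on the data in any way.

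The learner is *joint-symmetric* if $K$ is diagonal and $K_{11}$ is unchanged when joints $2,\dots,N$ are permuted in both arguments.

Let $m_N(\varepsilon)$ be the least $m$ for which some kernel learner has $\mathbb E\|\hat f-f\|^2\le\varepsilon^2$ for every unit-size arm. Define $m_N^{\rm sym}(\varepsilon)$ likewise for joint-symmetric learners.

### B. The Block Kernel

Put $u_k(t)=e^{ikt}$ and $W=\operatorname{span}\{u_k:|k|\le2\}\subset L^2(\nu)$. The assumption on the support gives $\dim W=5$ and

$$\Big|\int u_k\,d\nu\Big|<1\qquad(1\le|k|\le4). \tag{2}$$

For a probability vector $p$ on $\{-2,\dots,2\}$, define

$$\chi_p(t)=\sum_kp_ke^{ikt},\qquad \Omega_p=\sum_kp_ku_ku_k^*,\qquad S(p)=-\operatorname{tr}\Omega_p\ln\Omega_p .$$

Here $\Omega_p$ is the integral operator of $\chi_p(t-t')$ on $L^2(\nu)$, and it has trace one. Its nonzero eigenvalues are those of the matrix $\big[\sqrt{p_jp_k}\int u_{k-j}\,d\nu\big]$.

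Identify a set of frequencies with the uniform distribution on it, and let

$$\mathcal J=\big\{\{0\},\ \{\pm1\},\ \{\pm2\},\ \{0,\pm1\},\ \{0,\pm1,\pm2\}\big\},\qquad s_*=\max_{J\in\mathcal J}S(J). \tag{3}$$

The first set has entropy zero, so only the other four compete.

Cut the joints into consecutive blocks of length $L=\lceil N^{1/12}\rceil$, the last possibly shorter. The *block kernel* is

$$\kappa(q,q')=\prod_{\text{blocks }I}\Big(\frac15\sum_{J\in\mathcal J}\prod_{l\in I}\chi_J(q_l-q_l')\Big), \tag{4}$$

$$K_{\rm blk}(x,x')=\big(1+\ddot q\cdot\ddot q'+(\dot q\cdot\dot q')^2\big)\,\kappa(q,q'). \tag{5}$$

It is real and positive semidefinite, costs $O(N)$ operations, and does not involve $\nu$. The RKHS of $\kappa$ consists of all real functions in $W^{\otimes N}$. Hence the finite-dimensional RKHS $\mathcal H$ of (5) contains every $f_n$.

**Theorem 1.** *There is $C_0=C_0(\nu)$ with the following property. Put $d_N=\exp(Ns_*+C_0N^{11/12})$. Let $\mathcal S$ be spanned by the eigenfunctions of $\kappa$ in $L^2(\nu^N)$ with eigenvalue at least $1/d_N$. Then $\dim\mathcal S\le d_N$, and every torque coefficient of every unit-size arm is within $\eta_N=C\exp(-cN^{1/12})$ of $\mathcal S$.*

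*Proof:* See Appendix A. □

### C. Convergence and Complexity of Learning

We use the following bound for regularized least squares.

**Lemma 1** [14, Theorem 1]. *Let $\mathcal H$ be a finite-dimensional RKHS with $K(x,x)\le B$ and integral operator $\Sigma$. Suppose that the regression function $h$ belongs to $\mathcal H$ and that the conditional noise variance is at most one. For $\gamma>0$, the minimizer $\hat h$ of $m^{-1}\sum_t(\phi(x_t)-y_t)^2+\gamma\|\phi\|_{\mathcal H}^2$ satisfies*

$$\mathbb E\|\hat h-h\|^2\le\Big(1+\frac B{\gamma m}\Big)^2\inf_{\phi\in\mathcal H}\big(\|\phi-h\|^2+\gamma\|\phi\|_{\mathcal H}^2\big)+\Big(1+\frac B{\gamma m}\Big)\frac{\operatorname{tr}\Sigma(\Sigma+\gamma)^{-1}}m .$$

The lower bounds concern only the torque of the base joint. Define

$$s_{\rm sym}=\max_pS(p). \tag{6}$$

This is the Holevo capacity of the pure-state channel $k\mapsto u_k$ [10].

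**Theorem 2.** *Let $\mathcal V\subset L^2(\rho)$ be a random subspace of dimension at most $r$, with a law that does not depend on the arm. Suppose that $\mathbb E\operatorname{dist}(f_1,\mathcal V)^2\le\varepsilon^2$ for every unit-size arm. For $N\ge N_0(\nu)$:*

*(a) If $\varepsilon\le1/10$, then $\ln r\ge Ns_*-3N^{2/3}$.*

*(b) If $\varepsilon\le1/400$ and the law of $\mathcal V$ is invariant under permutations of joints $2,\dots,N$, then $\ln r\ge Ns_{\rm sym}-3N^{2/3}$.*

*Proof:* See Appendix B. □

The two theorems combine into the main result.

**Theorem 3.** *Fix $0<\varepsilon\le1/10$. For all $N\ge N_0(\nu,\varepsilon)$,*

$$Ns_*-4N^{2/3}\le\ln m_N(\varepsilon)\le Ns_*+CN^{11/12}.$$

*Regularized least squares with (5), applied to each joint separately, attains the upper bound.*

*Proof:* The first component of any kernel learner lies in a space of dimension at most $Nm$ determined by the training states. Theorem 2(a) gives the lower bound.

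For the upper bound, project each torque coefficient of $f_n$ onto $\mathcal S$. The projection is real and has $L^2$ norm at most one, so its squared RKHS norm for $\kappa$ is at most $d_N$. Recombining the $B$ monomials gives $\phi_n\in\mathcal H$ with

$$\|\phi_n-f_n\|\le B\eta_N,\qquad\|\phi_n\|_{\mathcal H}^2\le Bd_N .$$

Take $m\ge B^2d_N$ and $\gamma=(md_N)^{-1/2}$. Since $\operatorname{tr}\Sigma\le B$, Lemma 1 yields

$$\mathbb E\|\hat f-f\|^2\le N\big(4B^2\eta_N^2+6B\sqrt{d_N/m}\,\big). \tag{7}$$

For $m=\lceil d_N\exp(N^{11/12})\rceil$, this tends to zero faster than every power of $N^{-1}$. □

Theorems 1 and 2(a) also determine the corresponding Kolmogorov dimension.

**Corollary 1.** *For fixed $0<\varepsilon\le1/10$, the least dimension of a subspace of $L^2(\rho;\mathbb R^N)$ that approximates the inverse dynamics of every unit-size arm within $\varepsilon$ is $\exp(Ns_*+o(N))$.*

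## III. Learning with Joint-Symmetric Kernels

The blocks in (4) use the order of the joints. We now compute the cost of ignoring it.

**Lemma 2.** *Every maximizer $p$ in (6) has five positive entries and satisfies*

$$\langle u_k,(-\ln\Omega_p)u_k\rangle\le S(p)\qquad(|k|\le2). \tag{8}$$

*Some maximizer has $p_k=p_{-k}$.*

*Proof:* Consider $(1-t)\Omega_p+t\,u_ku_k^*$ for small $t>0$. If $p_k=0$, then $u_k$ is outside the range of $\Omega_p$. A new eigenvalue of exact order $t$ appears, and the other nonzero eigenvalues move by $O(t)$. The entropy increases by at least $ct\ln(1/t)-O(t)$, which is impossible.

Hence $\Omega_p$ is invertible on $W$. The derivative of the entropy at $t=0$ is the left side of (8) minus its right side, and it must be nonpositive. Finally, $S$ is concave and is invariant under $k\mapsto-k$ by complex conjugation, so a maximizer can be symmetrized. □

**Theorem 4.** *Fix $0<\varepsilon\le1/400$. For all $N\ge N_0(\nu,\varepsilon)$,*

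$$Ns_{\rm sym}-4N^{2/3}\le\ln m_N^{\rm sym}(\varepsilon)\le Ns_{\rm sym}+CN^{11/12}.$$

*Proof:* For a joint-symmetric learner, the span of the functions $K_{11}(\cdot,x_t)$ has a permutation-invariant law. Theorem 2(b) gives the lower bound.

For the upper bound, replace $\kappa$ in (5) by $\prod_l\chi_p(q_l-q_l')$, where $p$ is a symmetric maximizer. Part D of Appendix A shows that Theorem 1 holds for this kernel with $s_{\rm sym}$ in place of $s_*$. The proof of (7) then applies unchanged. □

The kernels (17), (30), and (33) of [1] are joint-symmetric, with or without the friction kernel (42) of that paper.

The lower bound also survives any data-driven choice of the parameter $\sigma$ in the structured kernel $k_{pol}$ of [1]. With $\theta=(1+\sigma)^{-1}$, the function $(1+\theta)^{2N}k_{pol}$ is a polynomial in $\theta$ of degree at most $2N+1$. Its sections for all $\sigma$ together therefore span at most $(2N+2)m$ dimensions. Theorem 2(b) applies to this span and gives the same exponent.

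## IV. Uniformly Sampled Joint Ranges

Let $\nu$ be uniform on $[-a,a]$. The Gram matrix of $u_{-2},\dots,u_2$, indexed by $0,\dots,4$, is

$$G_{jk}=\frac{\sin((j-k)a)}{(j-k)a},\qquad G_{jj}=1 .$$

**Lemma 3** [15]. *For $0<a<\pi$, the matrix $G$ has distinct eigenvalues $\lambda_0>\dots>\lambda_4>0$. Its corresponding real unit eigenvectors $w_0,\dots,w_4$ are also eigenvectors, with eigenvalues $\theta_0>\dots>\theta_4$, of the symmetric tridiagonal matrix with diagonal $(4,1,0,1,4)\cos a$ and off-diagonal $(2,3,3,2)$.*

**Theorem 5.** *If $a=\pi$, then $s_*=s_{\rm sym}=\ln5$. For every $0<a<\pi$,*

$$s_*<s_{\rm sym}<\ln5 .$$

*The maximum in (3) is attained by $\{0,\pm1,\pm2\}$ for $a$ near $\pi$, and by $\{\pm2\}$ for $a$ near zero.*

*Proof:* The entropy $S(p)$ equals $\ln5$ only if $[\sqrt{p_jp_k}\,G_{jk}]=I/5$. This is possible exactly when $a=\pi$.

Let $a<\pi$. By Lemma 2, no proper subset of the five frequencies maximizes $S$. It remains to exclude the uniform vector $p$. For this vector, the five left sides of (8) are $\ln5-(G\ln G)_{jj}$, and their average is $S(p)$. It suffices to show that they are not all equal.

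The tridiagonal equations give $w_i(0)\ne0$ and $w_i(1)/w_i(0)=\theta_i/2-2\cos a$. This ratio is strictly decreasing in $i$. Put $\delta_i=w_i(1)^2-w_i(0)^2$. At most two of the $\delta_i$ vanish, and the indices with $\delta_i<0$ are consecutive. Moreover,

$$\sum_i\delta_i=0,\qquad\sum_i\lambda_i\delta_i=G_{11}-G_{00}=0 .$$

In particular, both signs occur.

Let $\ell$ be the secant of $t\ln t$ through the two extreme eigenvalues with $\delta_i<0$, or the tangent if there is only one such eigenvalue. By strict convexity, $\lambda_i\ln\lambda_i-\ell(\lambda_i)$ is nonpositive when $\delta_i<0$ and positive otherwise. Therefore

$$(G\ln G)_{11}-(G\ln G)_{00}=\sum_i\big(\lambda_i\ln\lambda_i-\ell(\lambda_i)\big)\delta_i>0 .$$

This proves $s_*<s_{\rm sym}$.

The assertion near $\pi$ follows by continuity. For small $a$, let $v_J$ be the mean of $k^2$ over $J$. The operator $\Omega_J$ splits into a cosine part and a sine part, and the latter has trace $v_Ja^2/3+O(a^4)$. The compressions of these parts to the orthogonal complements of $1$ and $t$, respectively, have trace $O(a^4)$. Hence

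$$S(J)=\tfrac13v_Ja^2\ln(a^{-2})+O(a^2).$$

The set $\{\pm2\}$ has $v_J=4$, and the others have $v_J\le2$. □

Two evaluations illustrate the theorem.

- For $a=\pi/2$, the eigenvalues of $G$ are $1$, $1\pm8/(3\pi)$, and $1\pm\sqrt{88}/(3\pi)$. They give $e^{s_*}\approx3.22$.
- For $a=\pi/4$, the functions $u_2$ and $u_{-2}$ are orthogonal, so $S(\{\pm2\})=\ln2\approx0.693$. The three- and five-frequency sets have entropies of about $0.38$ and $0.690$, so $e^{s_*}=2$. The vector $p=(0.4,0,0.2,0,0.4)$ gives $e^{s_{\rm sym}}>2.18$.

## V. Discussions

The sets in (3) have a mechanical meaning. Along a run of parallel axes, a frequency can change its sign but not its modulus, which produces $\{\pm1\}$ and $\{\pm2\}$. Repeated bends mix the frequencies uniformly, which produces the two larger sets. A symmetric kernel must also accommodate every rearrangement of the frequencies along the chain, and this is why it pays the full capacity.

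The hard arms in Appendix B carry a single point mass. They are limits of arms in which every link has positive definite inertia, so the lower bounds hold for that class as well. They also hold without noise.

The results are asymptotic in $N$ and do not rank the kernels on a particular six-joint arm. They concern fixed kernels, including those of [3]–[5] with fixed hyperparameters. They do not bound nonlinear parametric identification, or methods that fit many kernel parameters to the torques. Correlated joint angles and the true size of the $o(N)$ term are not treated.

## VI. Conclusion

Under independent, identically distributed joint sampling, the optimal sample exponent of a fixed kernel for unit-size serial revolute arms is the entropy (3). The base $5$ of [1] cannot be lowered for uniformly sampled full turns. For every shorter range it can, and reaching the optimum requires a kernel that breaks the symmetry between the joints.

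## Appendix A (Proof of Theorem 1)

The dimension bound holds because $\kappa$ has trace one. We prove the approximation first for matrix coefficients of rotations, and then for torques.

Let $D_j$ be the irreducible unitary representation of $SO(3)$ of dimension $2j+1$. Choose an orthonormal basis with $D_j(Z(t))v_k=e^{ikt}v_k$ for $|k|\le j$. Then $v_0^*D_j(A)v_0=\mathcal P_j(z^TAz)$, where $\mathcal P_j$ is the Legendre polynomial.

### A. One Block

On a full block, the kernel (4) has integral operator

$$\omega=\tfrac15\sum_{J\in\mathcal J}\Omega_J^{\otimes L}.$$

On $W^{\otimes L}$, the operator $h=-\ln\omega$ satisfies $0\preceq h\preceq CL$. Let $H_J=-\ln\Omega_J^{\otimes L}$, defined on the range of $\Omega_J^{\otimes L}$. It is a sum of $L$ single-joint copies of $-\ln\Omega_J$. For $\phi$ in that range,

$$\langle\phi,h\phi\rangle\le\|\phi\|^2\ln5+\langle\phi,H_J\phi\rangle. \tag{A1}$$

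Indeed, apply operator monotonicity of the logarithm to $\omega+tI\succeq\Omega_J^{\otimes L}/5+tI$ and let $t\downarrow0$.

Fix $j\le2$, number the joints of the block $1,\dots,L$, and put

$$U(q)=D_j\big(A_1Z(q_1)\cdots A_LZ(q_L)\big).$$

Define a map $\Phi$ and a Hermitian matrix $\Gamma$ by

$$\Phi(X)=\mathbb E_q\,U^*XU,\qquad \xi^*\Gamma\xi=\sum_i\langle(U\xi)_i,h(U\xi)_i\rangle .$$

The map $\Phi$ preserves traceless Hermitian matrices and does not increase the Frobenius norm $\|\cdot\|_F$.

Let $\alpha_l\in[0,\pi]$ satisfy $\cos\alpha_l=z^TA_lz$. Call the block *flat* if $\sin\alpha_l\le L^{-2}$ for all $2\le l\le L$, and *bent* otherwise.

**Lemma 4.** *There is a traceless Hermitian matrix $X$ with $\|X\|_F\le CL$ such that*

$$\Gamma\preceq(Ls_*+C_1)I+X, \tag{A2}$$

*where $C_1=C_1(\nu)$. For a flat block one can take $X=0$. For a bent block, $\Phi$ contracts traceless matrices in Frobenius norm by the factor $1-cL^{-4}$.*

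*Proof:* **Flat blocks.** Replace each $A_l$ with $l\ge2$ by a rotation within $O(L^{-2})$ of it that sends $z$ to $\pm z$. This changes $U$ uniformly by $O(1/L)$, and hence changes $\Gamma$ by $O(1)$.

The modified matrix is a constant unitary times $D_j(Z(\sum_l\epsilon_lq_l))$, for some signs $\epsilon_l$. Its matrix $\Gamma$ is diagonal, with entries $\langle\phi_k,h\phi_k\rangle$, where $\phi_k=\bigotimes_lu_{\epsilon_lk}$.

Take $J=\{\pm k\}$. The numbers $\langle u_{\pm k},(-\ln\Omega_J)u_{\pm k}\rangle$ are equal by complex conjugation, and their average is $S(J)$. Thus (A1) bounds each diagonal entry by $\ln5+LS(J)$. This proves (A2) with $X=0$.

**The bound for bent blocks.** Take $J=\{-j,\dots,j\}$. By (A1), $\Gamma\preceq(\ln5)I+\Gamma_J$, where $\Gamma_J$ is defined using $H_J$ in place of $h$.

For each $l$, write $U=\sum_ku_k(q_l)\,U'v_kv_k^*U''$, where $U',U''$ are unitary and do not depend on $q_l$. The matrices $U'v_kv_k^*U''$ are Frobenius-orthonormal. Joint $l$ therefore contributes

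$$\sum_{k\in J}\langle u_k,(-\ln\Omega_J)u_k\rangle=(2j+1)S(J)$$

to $\operatorname{tr}\Gamma_J$. Hence $X=\Gamma_J-LS(J)I$ is traceless, has norm $O(L)$, and satisfies (A2).

**Contraction.** We may assume $j\ge1$. Averaging over one joint angle defines a map $\Delta$ that fixes diagonal entries. By (2), it multiplies the other entries by numbers of modulus at most some $\beta<1$.

Choose $l\ge2$ with $\sin\alpha_l>L^{-2}$, and let $\mathcal A(Y)=D_j(A_l)^*YD_j(A_l)$. By independence of the angles, $\Phi$ is a composition of trace-preserving contractions, one of which is $\Delta\mathcal A\Delta$.

Let $\Pi$ take the diagonal part. Under conjugation, the traceless matrices decompose orthogonally as $D_1\oplus\dots\oplus D_{2j}$, and the diagonal ones are spanned by the weight-zero vectors. On these vectors, $\Pi\mathcal A\Pi$ acts by the factors $\mathcal P_i(\cos\alpha_l)$, $1\le i\le2j$. Since $|\mathcal P_i|<1$ on $(-1,1)$ and $\mathcal P_i'(\pm1)\ne0$, we have $1-\mathcal P_i(\cos\alpha)^2\ge c\sin^2\alpha$. Thus, for traceless $Y$,

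$$\|(I-\Pi)\mathcal A\Pi Y\|_F\ge c\sin\alpha_l\,\|\Pi Y\|_F. \tag{A3}$$

Let $\|Y\|_F=1$, $Y'=\mathcal A\Delta Y$, and $\zeta=1-\|\Delta Y'\|_F^2$. Adding the losses at the two applications of $\Delta$ gives

$$\zeta\ge(1-\beta^2)\big(\|(I-\Pi)Y\|_F^2+\|(I-\Pi)Y'\|_F^2\big).$$

Since $\mathcal A\Pi Y=Y'-\mathcal A\Delta(I-\Pi)Y$, the left side of (A3) is at most $C\sqrt\zeta$. Also $\|\Pi Y\|_F\ge1-C\sqrt\zeta$. Consequently $\zeta\ge c\sin^2\alpha_l\ge cL^{-4}$. □

### B. Consecutive Blocks

**Lemma 5.** *Let $U_1,\dots,U_T$ be matrices as above, with a common $j$, on disjoint full blocks, so that $TL\le N$. Let $F=\xi'^*U_T\cdots U_1\xi$ for unit vectors $\xi,\xi'$. Then $F$ is within $\exp(-cN/L^{11})$ of the span of the eigenfunctions of $\omega^{\otimes T}$ with eigenvalue at least $\exp(-TLs_*-CN/L)$.*

*Proof:* Let $(\psi_i)$ be an orthonormal eigenbasis of $h$, with eigenvalues $h_i\in[0,CL]$. Expand $U_t=\sum_i\psi_iV_{t,i}$ with constant matrices $V_{t,i}$. Unitarity gives $\sum_iV_{t,i}^*V_{t,i}=I$. Therefore

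$$\Pr(i_1,\dots,i_T)=|V_{T,i_T}\cdots V_{1,i_1}\xi|^2$$

is a probability distribution. It dominates the squared modulus of the coefficient of $F$ on $\psi_{i_1}\otimes\dots\otimes\psi_{i_T}$. That eigenfunction has eigenvalue $\exp(-\sum_th_{i_t})$, so it suffices to bound the upper tail of $\sum_th_{i_t}$.

Generate the indices successively. Start from $\xi_1=\xi$, choose $i_t=i$ with probability $|V_{t,i}\xi_t|^2$, and let $\xi_{t+1}$ be the normalization of $V_{t,i_t}\xi_t$. Conditionally on the earlier choices,

$$\mathbb E\,h_{i_t}=\xi_t^*\Gamma_t\xi_t,\qquad \mathbb E\,\xi_{t+1}^*Y\xi_{t+1}=\xi_t^*\Phi_t(Y)\xi_t$$

for every fixed matrix $Y$.

With $X_t$ from Lemma 4, define $Y_{T+1}=0$ and $Y_t=X_t+\Phi_t(Y_{t+1})$. A flat block gives $\|Y_t\|_F\le\|Y_{t+1}\|_F$. A bent block gives

$$\|Y_t\|_F\le CL+(1-cL^{-4})\|Y_{t+1}\|_F .$$

Hence $\|Y_t\|_F\le CL^5$ for all $t$. By (A2), the variables

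$$\zeta_t=h_{i_t}-Ls_*-C_1+\xi_{t+1}^*Y_{t+1}\xi_{t+1}-\xi_t^*Y_t\xi_t$$

have nonpositive conditional means, and they are bounded by $CL^5$. The Azuma–Hoeffding inequality gives

$$\Pr\Big(\sum_t\zeta_t>N/L\Big)\le\exp(-cN/L^{11}).$$

Outside this event, telescoping gives $\sum_th_{i_t}\le TLs_*+(C_1+1)N/L+CL^5$. Finally, $L^5\le CN/L$. □

### C. Torque Coefficients

Expand $P$ in (1). Every torque coefficient is a mixture, of total weight at most one, of functions

$$\phi=(\partial_nR_kb)\cdot(\partial^\alpha R_lb'),\qquad|b|=|b'|=1,\quad|\alpha|\le2,$$

where $R_0=I$ accounts for gravity. Differentiation multiplies $Z(t)$ by a constant matrix of norm one. Thus every nonzero $\phi$ has the form

$$\phi=\Big(\sum_{i=1}^3e_i\otimes e_i\Big)^T\Theta_1(q_1)\cdots\Theta_N(q_N)\,(b\otimes b'),$$

where the $9\times9$ matrices $\Theta_s$ have norm at most one and entries in $W$.

Mark the last block and each block containing $k$, $l$, or a differentiated joint. At most six blocks are marked, and the others form at most six stretches. Throughout a stretch, $\Theta_s$ has a single one of the forms $O_s\otimes O_s$, $O_s\otimes I$, $I\otimes O_s$, or $I$, where $O_s=A_sZ(q_s)$. Each of these representations is unitarily equivalent to a direct sum of copies of $D_0,D_1,D_2$.

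Expand the matrix products at the ends of the stretches and marked blocks. Then $\phi$ is a combination of a bounded number of products, with bounded coefficients. In each product, a stretch contributes a function of the type in Lemma 5. A marked block contributes a function bounded by one in its tensor power of $W$, where every eigenvalue of the block kernel is at least $e^{-CL}$.

Replace each stretch factor by its orthogonal projection from Lemma 5. The resulting product lies in $\mathcal S$ if $C_0$ is large enough. The factors depend on independent variables and have $L^2$ norm at most one, before and after projection, so their errors add. Hence $\operatorname{dist}(\phi,\mathcal S)\le C\exp(-cN^{1/12})$. Taking the mixture proves Theorem 1. □

### D. The Symmetric Kernel

For the kernel in Theorem 4, use blocks of one joint and $h=-\ln\Omega_p$. Then $\Gamma$ is diagonal with entries $\langle u_k,hu_k\rangle$, so (8) gives $\Gamma\preceq s_{\rm sym}I$.

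In the process of Lemma 5, the variables $h_{i_t}-s_{\rm sym}$ are now bounded by a constant and have nonpositive conditional means. Their sum exceeds $N^{11/12}$ with probability at most $\exp(-cN^{5/6})$. Part C then proves Theorem 1 for this kernel with exponent $s_{\rm sym}$. □

## Appendix B (Proof of Theorem 2)

We begin with the usual typical-subspace estimate [8], [9].

**Lemma 6.** *Fix probability vectors $p,p'$. Let $F$ be a random function with*

$$\mathbb E\,F(q)\overline{F(q')}=c_0\,\chi_{p'}(q_1-q_1')\prod_{l\ge2}\chi_p(q_l-q_l').$$

*Uniformly over subspaces $\mathcal U$ with $\ln\dim\mathcal U\le NS(p)-2N^{2/3}$,*

$$\mathbb E\operatorname{dist}(F,\mathcal U)^2\ge c_0(1-o(1)).$$

*Proof:* The second-moment operator of $F$ is $c_0\Sigma$, where $\Sigma=\Omega_{p'}\otimes\Omega_p^{\otimes(N-1)}$. The eigenvalues of $\Sigma$ form a product probability distribution. Under this distribution, the negative logarithm of an eigenvalue has mean $NS(p)+O(1)$ and variance $O(N)$.

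By Chebyshev's inequality, the eigenvalues above $\exp(-NS(p)+N^{2/3})$ sum to $O(N^{-1/3})$. If $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$, it follows that

$$\operatorname{tr}(\Pi_{\mathcal U}\Sigma)\le O(N^{-1/3})+\exp(-N^{2/3}).$$

The expected squared distance is $c_0(1-\operatorname{tr}\Pi_{\mathcal U}\Sigma)$. □

Define $\Lambda\phi=\sqrt3\,\mathbb E[\phi\,\ddot q_1\mid q]$. This is a contraction of $L^2(\rho)$, and $\Lambda f_1=M_{11}/\sqrt3$, where $M$ is the inertia matrix. Let $\mathcal U$ be the complex span of $\mathcal V$, $\Lambda\mathcal V$, and the constants. Its dimension is at most $2r+1$. The seminorm

$$\delta(\phi)=\big(\mathbb E\operatorname{dist}(\phi,\mathcal U)^2\big)^{1/2}$$

satisfies, for every unit-size arm,

$$\delta(f_1)\le\varepsilon,\qquad\delta(M_{11})\le\sqrt3\,\varepsilon,\qquad\delta(1)=0. \tag{B1}$$

Consider arms with $A_1=I$, zero offsets, and a unit point mass at $A_{N+1}z$ on the last link, where $A_{N+1}\in SO(3)$. Then

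$$P=Z(q_1)Qz,\qquad Q=A_2Z(q_2)\cdots A_NZ(q_N)A_{N+1},$$

$$M_{11}=1-(z^TQz)^2=\tfrac23\big(1-v_0^*D_2(Q)v_0\big).$$

Changing gravity from $0$ to $e_1$ adds $e_2^TP$ to $f_1$. Therefore (B1) gives

$$\delta\big(v_0^*D_2(Q)v_0\big)\le\tfrac{3\sqrt3}2\,\varepsilon,\qquad\delta(e_2^TP)\le2\varepsilon. \tag{B2}$$

### A. Arbitrary Kernels

We use two random families of arms.

*Spatial arms.* Draw $A_2,\dots,A_{N+1}$ independently from Haar measure. Second moments are computed from the tip to the base by Schur's identity

$$\int D_j(A)XD_j(A)^*\,dA=\frac{\operatorname{tr}X}{2j+1}I .$$

The tip contributes $1/(2j+1)$, and each joint $l\ge2$ contributes $\chi_{\{-j,\dots,j\}}(q_l-q_l')$.

*Planar arms.* Make axes $2,\dots,N$ parallel or antiparallel, and place the mass perpendicular to them. For any constant rotation $A$, phase $\varphi$, and signs $\epsilon_l$, this realizes

$$Qz=AZ(\vartheta)e_1,\qquad\vartheta=\varphi+\sum_{l\ge2}\epsilon_lq_l .$$

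Draw the phase and the signs independently and uniformly. If $Ae_1=z$, then $M_{11}=(1-\cos2\vartheta)/2$. If $A=I$, then $e_2^TP=\sin(q_1+\vartheta)$.

These families give four instances of Lemma 6.

| Arms | $F$ | $c_0$ | $p'$ | $p$ |
|---|---|---|---|---|
| spatial | $v_0^*D_2(Q)v_0$ | $1/5$ | $\{0\}$ | $\{0,\pm1,\pm2\}$ |
| spatial | $e_2^TP$ | $1/3$ | $\{\pm1\}$ | $\{0,\pm1\}$ |
| planar | $\cos2\vartheta$ | $1/2$ | $\{0\}$ | $\{\pm2\}$ |
| planar | $\sin(q_1+\vartheta)$ | $1/2$ | $\{\pm1\}$ | $\{\pm1\}$ |

By (B1) and (B2), every realization of $F$ in every row has $\delta(F)\le4\varepsilon$. Choose the row that attains $s_*$, and draw $F$ independently of $\mathcal V$. If $\ln r<Ns_*-3N^{2/3}$, Lemma 6 applies to every realization of $\mathcal U$ for large $N$. It gives $16\varepsilon^2\ge1/5-o(1)$, which contradicts $\varepsilon\le1/10$. This proves (a).

### B. Symmetric Kernels

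Let $k_2\le\dots\le k_N$ be frequencies in $\{-2,\dots,2\}$. They form at most five constant runs. In $v_0^*D_2(Q)v_0$, set $A_l=I$ whenever $3\le l\le N$ and $k_{l-1}=k_l$. At most six rotations remain free, including $A_2$ and $A_{N+1}$.

Schur orthogonality gives

$$\int5\,\overline{v_k^*D_2(A)v_{k'}}\;D_2(A)\,dA=v_kv_{k'}^*,$$

and the scalar weight has $L^1$ norm at most $\sqrt5$. Integrate each free $A_l$ against this weight with $(k,k')=(k_{l-1},k_l)$, where $k_1=k_{N+1}=0$. The result is $\exp(i\sum_{l\ge2}k_lq_l)$. Minkowski's inequality and (B2) yield

$$\delta\Big(\exp\Big(i\sum_{l\ge2}k_lq_l\Big)\Big)\le5^3\cdot\tfrac{3\sqrt3}2\,\varepsilon<325\,\varepsilon. \tag{B3}$$

Permutations of joints $2,\dots,N$ preserve $\rho$ and commute with $\Lambda$. Under the hypothesis of (b), they therefore preserve $\delta$. Hence (B3) holds for every frequency sequence, sorted or not.

Draw the $k_l$ independently from a maximizer $p$ in (6). The resulting exponential satisfies the hypothesis of Lemma 6 with $c_0=1$ and $p'=\{0\}$. If $\ln r<Ns_{\rm sym}-3N^{2/3}$, we obtain $(325\varepsilon)^2\ge1-o(1)$. This contradicts $\varepsilon\le1/400$ and proves (b). □
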